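# Minimax regression on log-concave functional designs by boosting a symmetrized Nadaraya-Watson smoother

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $L_2$ boosting of a symmetrized Nadaraya-Watson smoother with covariates in a Hilbert space. The regression function is bounded and Hölder of order $\beta\le1$, and the unknown design has a bounded density with respect to a log-concave law. We prove that after $B$ steps with bandwidth $h$ the average squared bias is at most of order $\{h^2/\log(B+2)\}^\beta$, whatever the dimension and the sample size. When the covariance eigenvalues of the log-concave law decay regularly, for example like a power or exponentially, we determine the minimax integrated risk up to constants and show that boosting attains it. Every local average misses it by a diverging factor. For Lipschitz functions of a Brownian path the minimax risk has order $(\log n)^{-3}$, whereas small ball arguments give $(\log n)^{-1}$.

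*Key words:* Bias Reduction; Curse of Dimensionality; Functional Data; Heat Flow; Log-concave Measures; Minimax Risk; Random Partitions.

## 1 Introduction

### 1.1 Objectives and motivation

Boosting is meant to turn a weak method into a strong one. Di Marzio and Taylor (2008) applied it to the Nadaraya-Watson (N-W) estimator. They observed that many iterations compensate for a large bandwidth, and that the resulting smoother works well with thirteen covariates. They also noted that the N-W hat matrix is not symmetric, so that the theory of Bühlmann and Yu (2003) does not apply.

The established explanation of the gain is that boosting raises the order of the bias (Park, Lee and Ha, 2009). This requires a fixed dimension and a smooth regression function. For a function which is only Lipschitz it predicts no gain in rate.

We show that there is a second source of gain, which needs no extra smoothness and grows with the dimension. It is strongest for functional covariates, where the N-W estimator is the standard tool (Ferraty and Vieu, 2006).

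Let the design be dominated by a multiple of a log-concave law whose covariance eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. For $n\ge2$ define a level $\theta_n$ and an effective dimension $k_n$ by

$$\prod_j\max(1,\lambda_j/\theta_n)=n^2,\qquad k_n:=\#\{j:\lambda_j>\theta_n\}.\tag{1}$$

Our main result holds under a regularity condition on the $\lambda_j$. It states that, for bounded Lipschitz functions, *the minimax integrated risk has order $\theta_n/k_n$, and boosting a symmetrized N-W smoother attains it.* Every local average has maximum risk at least of order $\theta_n$, so boosting gains a factor equal to the effective dimension. The lower bounds hold for each such design separately, and the algorithm needs no knowledge of the design.

Section 2 defines the algorithm and bounds its bias and risk at every iteration. Section 3 gives the lower bounds, the minimax theorem and the links to previous work. Section 4 discusses the assumptions. Proofs are in the Appendix.

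### 1.2 The model and $L_2$ boosting

Let $H$ be a separable Hilbert space of finite or infinite dimension. We observe $n$ independent copies of $(X,Y)$, where $X\in H$ has law $\nu$ and

$$Y=m(X)+\varepsilon,\qquad \mathbb E\varepsilon=0,\qquad \operatorname{var}\varepsilon=\sigma^2\ge0,$$

with $\varepsilon$ independent of $X$. For $0<\beta\le1$, let $\mathcal F_\beta$ consist of the functions with $|m|\le1$ and $|m(x)-m(x')|\le\|x-x'\|^\beta$. Accuracy is measured by

$$\operatorname{MISE}(\widehat m):=\mathbb E\int(\widehat m-m)^2\,d\nu .$$

A law on $H$ is log-concave if all its finite-dimensional projections are. We assume throughout:

**(D)** $\nu\le\kappa\mu$ for a constant $\kappa\ge1$ and a log-concave law $\mu$. The law $\mu$ has a finite second moment and an injective covariance operator with eigenvalues $1\ge\lambda_1\ge\lambda_2\ge\cdots$.

Up to scaling, this covers Gaussian processes, random series with uniform or exponential coefficients, and uniform laws on convex bodies. It also covers any of these conditioned on an event of positive probability. No smoothness is required of the density or the support of $\nu$. We write $\tau_k:=\sum_{j>k}\lambda_j$, with $\lambda_j=0$ for $j>\dim H$.

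$L_2$ boosting repeatedly smooths the current residuals and adds the result to the fit. If the learner has hat matrix $\mathbf S$, the initial fit followed by $B$ steps has hat matrix

$$\mathbf M_B:=\mathbf I-(\mathbf I-\mathbf S)^{B+1}.$$

## 2 $L_2$ boosting and a symmetrized kernel smoother

### 2.1 The smoother and $L_2$BoostSNW

Given $x_0,\dots,x_n\in H$, the N-W weights for the normal kernel are

$$w_j(y):=\frac{\exp(-\|y-x_j\|^2/2h^2)}{\sum_{l=0}^n\exp(-\|y-x_l\|^2/2h^2)}.$$

Our weak learner is the N-W fit convolved with its own kernel. Let $V$ be a finite-dimensional subspace containing the points, let $Z$ be standard normal in $V$, and let $\phi_h$ be the density of $hZ$. Put

$$S_{ij}:=\mathbb E\,w_j(x_i+hZ)=\int_V\frac{\phi_h(y-x_i)\,\phi_h(y-x_j)}{\sum_l\phi_h(y-x_l)}\,dy .\tag{2}$$

As $j$ varies, $w_j(x_i+hZ)$ is proportional to $\exp(\langle Z,x_j\rangle/h-\|x_i-x_j\|^2/2h^2)$. Hence $\mathbf S$ does not depend on $V$ and is continuous in the points.

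The first expression in (2) shows that $\mathbf S$ is row stochastic. The second shows that it is symmetric and positive semidefinite. Its spectrum therefore lies in $[0,1]$.

To predict at $x$, we append $x$ to the design with response zero.

**Algorithm: $L_2$BoostSNW**

1. (*Initialization*) Given $x\in H$ and $h>0$,
   - (i) form $\mathbf S$ from the points $x,X_1,\dots,X_n$, indexed by $0,\dots,n$;
   - (ii) set $\mathbf y:=(0,Y_1,\dots,Y_n)^T$ and $\mathbf f_0:=\mathbf S\mathbf y$.
2. (*Iteration*) For $b=1,\dots,B$ set $\mathbf f_b:=\mathbf f_{b-1}+\mathbf S(\mathbf y-\mathbf f_{b-1})$.
3. (*Output*) Return $\widehat m_B(x;h):=(\mathbf f_B)_0=(\mathbf M_B\mathbf y)_0$.

### 2.2 Properties of $L_2$BoostSNW

Let $X_0\sim\nu$ be independent of the data. Form $\mathbf S$ from $X_0,\dots,X_n$, put $\mathbf m:=(m(X_0),\dots,m(X_n))^T$, and define

$$\text{ave-bias}^2:=\frac1{n+1}\,\mathbb E\,\big|(\mathbf I-\mathbf S)^{B+1}\mathbf m\big|^2 .$$

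**Theorem 1** *Assume (D). For all $n\ge1$, $h>0$, $B\ge0$ and $m\in\mathcal F_\beta$,*

$$\text{ave-bias}^2\le11\,\kappa\left\{\frac{h^2}{\log(B+2)}\right\}^{\beta}.$$

*Proof:* See the Appendix.

The bound involves neither the dimension, nor the covariance, nor $n$. It quantifies the compensation seen by Di Marzio and Taylor: the effective bandwidth is at most of order $h/\sqrt{\log(B+2)}$. The next result gives the cost of the iterations.

**Theorem 2** *Assume (D). Let $n,h,B,m$ be as in Theorem 1, let $1\le k\le\dim H$ be an integer, and let $p\ge1$. Put $v:=C_0(\tau_k+p^2\lambda_{k+1})/h^2$, where $C_0$ is an absolute constant. Then*

$$\operatorname{MISE}(\widehat m_B)\le22\,\kappa\left\{\frac{h^2}{\log(B+2)}\right\}^{\beta}+(2+\sigma^2)\,(3\kappa e^{-p}+U),$$

*where*

$$U:=\frac{(B+1)^4\,7^k\,e^{3p+v}}{n}\prod_{j\le k}\Big(1+\frac{\lambda_j}{h^2}\Big)^{1/2}.$$

*Proof:* See the Appendix.

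This shows why boosting helps in high dimensions. If about $k$ eigenvalues are well above $h^2$, enlarging $h$ by a constant factor reduces the product by a factor exponential in $k$. That pays for $2^k$ iterations, which divide the squared bias bound by a factor of order $k^\beta$.

## 3 The minimax risk

### 3.1 Lower bounds

A *local average* is an estimator $\sum_iW_i(x)Y_i$ whose weights are non-negative, have sum at most one, and depend only on $x$ and the covariates. Examples are N-W with any non-negative kernel, nearest neighbours, and $\widehat m_0$. Put

$$g_k:=(\lambda_1\cdots\lambda_k/n^2)^{1/k}.$$

By (1), $g_k\le\theta_n$ for every $k$, with equality at $k=k_n$.

**Theorem 3** *Assume (D). There is an absolute constant $c_0>0$ such that, for every error law and every integer $1\le k\le\dim H$:*

*(a) every estimator, even one which knows $\nu$, satisfies $\sup_{m\in\mathcal F_\beta}\operatorname{MISE}\ge c_0\kappa^{-2}(g_k/k)^\beta$;*

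*(b) every local average satisfies $\sup_{m\in\mathcal F_\beta}\operatorname{MISE}\ge c_0\kappa^{-2}g_k^\beta$.*

*Proof:* See the Appendix.

### 3.2 $L_2$BoostSNW attains the lower bound

We consider two settings.

**(R)** $H$ is infinite-dimensional and, for some $A\ge1$ and all $k\ge1$,

$$\tau_k\le Ak\lambda_k,\qquad \log(1/\lambda_k)\le Ak,\qquad \lambda_{2k}\log^2(1/\lambda_k)\le Ak\lambda_k .$$

**(I)** $H=\mathbb R^d$, the covariance of $\mu$ is the identity, and $C_*^d\le n\le e^{d^2}$, where $C_*$ is a sufficiently large absolute constant.

Condition (R) holds if $\lambda_j\asymp j^{-a}$ with $a>1$. It also holds if $\lambda_j\asymp\exp(-bj^\gamma)$ with $b>0$ and $0<\gamma\le1$.

**Theorem 4** *Assume (D), and either (R) or (I). There are constants $c,C>0$, depending only on $\kappa$, $\sigma$ and (under (R)) $A$, for which the following statements hold when $n\ge2$.*

*(a) There are $h>0$ and $B<2n$ such that, for all $0<\beta\le1$,*

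$$c\Big(\frac{\theta_n}{k_n}\Big)^{\beta}\le\inf_{\widehat m}\sup_{m\in\mathcal F_\beta}\operatorname{MISE}(\widehat m)\le\sup_{m\in\mathcal F_\beta}\operatorname{MISE}(\widehat m_B)\le C\Big(\frac{\theta_n}{k_n}\Big)^{\beta}.$$

*Every local average has maximum risk at least $c\,\theta_n^\beta$.*

*(b) Consider the pairs $(h,B)$ for which $h^2\in[1/n,n]$ and $B+1\in[1,2n]$ are integer powers of two. Truncate each fit to $[-1,1]$, and select the one with least squared error on $n$ further observations. The selected fit also has maximum risk at most $C(\theta_n/k_n)^\beta$.*

*Proof:* See the Appendix.

Doubling $n$ changes $g_k$ by a factor of at most four. By Theorem 3, the estimator in (b) therefore has the minimax order for all $2n$ observations. It uses no knowledge of $\nu$, $\mu$, $\sigma$ or $\beta$. Table 1 lists three cases. Brownian motion in $L^2[0,1]$ belongs to the first, with $a=2$.

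| Eigenvalues | $k_n$ | Lower bound for local averages | Minimax risk, attained by boosting |
|---|---|---|---|
| $\lambda_j\asymp j^{-a}$, $a>1$ | $\log n$ | $(\log n)^{-a\beta}$ | $(\log n)^{-(a+1)\beta}$ |
| $\lambda_j\asymp e^{-bj}$ | $\sqrt{\log n}$ | $e^{-2\beta\sqrt{b\log n}}$ | $(\log n)^{-\beta/2}e^{-2\beta\sqrt{b\log n}}$ |
| setting (I) | $d$ | $n^{-2\beta/d}$ | $d^{-\beta}n^{-2\beta/d}$ |

Table 1. Orders of magnitude given by Theorem 4.

In setting (I), $n^{-2\beta/d}$ is within a factor $e^4$ of the rate $n^{-2\beta/(2\beta+d)}$ of Stone (1982). In this range of $n$, the last row therefore determines how the constant in that rate depends on the dimension.

### 3.3 Links to previous work

#### 3.3.1 Rates

Bühlmann and Yu (2003), Park, Lee and Ha (2009) and Cornillon et al. (2014) study boosted smoothers in fixed dimension, where the gain comes from higher-order smoothness.

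For functional covariates, the usual rates come from small ball probabilities, and equal $(\log n)^{-\beta}$ for Brownian motion (Ferraty and Vieu, 2006). Mas (2012) proved lower bounds of this kind for the risk at a fixed point. Meister (2016) found minimax rates under entropy conditions, taking the worst case over designs. Theorem 4 shows that the integrated risk under a given log-concave design can be much smaller.

For Lipschitz operators, Adcock, Maier and Parhi (2025) identify the order of the logarithm of the minimax risk under exponential eigenvalue decay, and leave a gap under power decay. Adcock, Griebel and Maier (2024) use Hermite expansions, which require a Gaussian law. To our knowledge, matching bounds for general log-concave functional designs have not been published.

Bizeul and Klartag (2025b) treat isotropic log-concave designs by polynomial regression. Their bounds match for certain sample sizes subexponential in $d$, provided that polynomials approximate at the Gaussian rate. That property has since been proved, by heat flow, for strongly log-concave laws (arXiv:2612.44755). It fails already for the double exponential law on the line (Bizeul and Klartag, 2025a), so it is not available under (D).

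#### 3.3.2 Methods

Matrices of the form (2) occur in two-block Gibbs sampling (Liu, Wong and Kong, 1994), and a related construction is given by Coifman and Hirn (2013). Appending the prediction point is a device of Vovk (2001) and Forster and Warmuth (2002).

Theorem 1 rests on the heat flow identities of Klartag and Putterman (2023), who deduced a scalar log-convexity property from them. Lemma 1 below gives an operator form of that property, using a maximum principle in the spirit of Coifman and Semmes (1993). Lemma 2 transfers it to a finite sample, although the empirical measure is not log-concave.

Theorem 2 uses the change of measure familiar from converse coding theorems (Verdú and Han, 1994). Theorem 3(a) uses random partitions into balls, as in Charikar et al. (1998).

## 4 Discussion

### 4.1 The role of the assumptions

The covariance alone does not determine the minimax risk. Let $X$ have independent symmetric coordinates $\pm j^{-a/2}$, and take $k=\lceil\log_2(2n)\rceil$. Give each sign pattern of the first $k$ coordinates an independent symmetric value $\pm k^{-a\beta/2}/2$. This function extends to a member of $\mathcal F_\beta$. With probability at least $1/2$ the pattern of a new point is absent from the sample. The minimax risk is therefore at least of order $(\log n)^{-a\beta}$, and some assumption on the shape of the design is necessary.

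Our upper bounds concern the symmetrized learner, whose matrix is formed anew at each prediction point. We do not prove them for the original non-symmetric algorithm. We also leave open the case $\beta>1$, and the question of whether Theorem 3(a) is sharp outside (R) and (I).

### 4.2 Conclusions

For designs dominated by a log-concave law, boosting reduces the bias of a symmetrized N-W smoother at a rate which is free of the dimension. In settings (R) and (I), fewer than $2n$ steps take the smoother beyond every local average and to the minimax rate over $\mathcal F_\beta$. The gain is the $\beta$th power of the effective dimension, and it requires no differentiability of the regression function.

## Appendix

The problem is translation invariant, so we take $\mu$ centred. Let $\Pi_k$ be the projection onto its first $k$ covariance eigenvectors. Then $\Pi_k\mu$ has a log-concave density on $\mathbb R^k$, and $\Pi_k\nu\le\kappa\Pi_k\mu$.

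We use the preservation of log-concavity under convolution, and the following published results. In each, $\xi$ has a log-concave density $f$ on $\mathbb R^d$ and covariance $\Sigma$, and $Z$ is an independent standard normal vector.

**(F1)** (Brascamp and Lieb, 1976.) If $g$ is $L$-Lipschitz, then $\operatorname{var}\{g(\xi)\mid\xi+\sqrt tZ\}\le tL^2$.

**(F2)** (Paouris, 2006; Adamczak et al., 2014.) If $\mathbb E\xi=0$ and $p\ge1$, then $P\{|\xi|^2>C_0(\operatorname{tr}\Sigma+p^2\|\Sigma\|)\}\le e^{-p}$, with $C_0$ absolute.

**(F3)** (The slicing theorem of Klartag and Lehec, 2025; for the form with densities see Klartag, 2006.) $\|f\|_\infty\le C^d(\det\Sigma)^{-1/2}$, with $C$ absolute.

**(F4)** (Klartag and Putterman, 2023, Lemma 2.2, Proposition 2.3 and equations (32)–(33).) Let $f_t$ be the density of $\xi+\sqrt tZ$, and put

$$Q_tg(y):=\mathbb E\{g(\xi)\mid\xi+\sqrt tZ=y\},\qquad \mathcal L_t:=\Delta+\nabla\log f_t\cdot\nabla .$$

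Let $u=Q_tg$, with $g$ bounded and compactly supported. On such functions $\mathcal L_t$ is symmetric in $L^2(f_t)$. Moreover, for $t>0$,

$$\frac d{dt}\int u^2f_t=\int u\,(\mathcal L_tu)f_t,$$

$$\frac{d^2}{dt^2}\int u^2f_t=\int\big\{(\mathcal L_tu)^2-\langle(\nabla^2\log f_t)\nabla u,\nabla u\rangle\big\}f_t\ \ge\int(\mathcal L_tu)^2f_t .$$

The operator $Q_t:L^2(f)\to L^2(f_t)$ is the population N-W smoother. It is a contraction, and it is injective because Gaussian convolution is. Its adjoint is $Q_t^*u(x)=\mathbb E\,u(x+\sqrt tZ)$. We put $T_t:=Q_t^*Q_t$, and write $\preceq$ for the order of quadratic forms.

**Lemma 1** *For a log-concave density $f$ and $0<t<s$, we have $T_t\preceq T_s^{t/s}$. Consequently, if $g$ is $L$-Lipschitz and $\omega$ is its spectral measure for $T_s$, then*

$$\int_{[0,1]}\log(1/r)\,d\omega(r)\le sL^2 .\tag{3}$$

**Proof:** Let $E\subset L^2(f)$ be a finite-dimensional space of bounded, compactly supported functions. Let $G(t)$ be the matrix of the form of $T_t$ in an orthonormal basis of $E$, so that $0\prec G(t)\preceq I$. For a coefficient vector $a$, let $u_a$ be the image under $Q_t$ of the corresponding function. By (F4) and polarization, for all $a$ and $b$,

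$$a^TG''a+2b^TG'a+b^TGb\ \ge\int(\mathcal L_tu_a+u_b)^2f_t\ \ge0 .\tag{4}$$

Write $G(s)=e^{-s\Lambda}$ with $\Lambda$ symmetric. Let $\eta(t)$ be the largest eigenvalue of

$$J(t):=e^{t\Lambda/2}G(t)e^{t\Lambda/2}.$$

Then $\eta(s)=1$ and $\limsup_{t\to0}\eta(t)\le1$.

Suppose that $\eta>1$ somewhere in $(0,s)$. For small $\epsilon>0$, the function $\eta(t)+\epsilon t^2$ then attains its maximum over $(0,s]$ at some $t_0\in(0,s)$. Let $z$ be a unit top eigenvector of $J(t_0)$, and put $F(t):=z^TJ(t)z$. Since $F\le\eta$, with equality at $t_0$, we have $F''(t_0)\le-2\epsilon$.

On the other hand, put $a:=e^{t_0\Lambda/2}z$ and $b:=\Lambda a$. Differentiating and using (4),

$$\begin{aligned}F''(t_0)&=a^TG''a+2b^TG'a+\tfrac12b^TGb+\tfrac12(\Lambda b)^TGa\\&\ge\tfrac12\{(\Lambda b)^TGa-b^TGb\}\\&=\tfrac12\{\eta(t_0)|\Lambda z|^2-(\Lambda z)^TJ(t_0)\Lambda z\}\ \ge0 .\end{aligned}$$

This is a contradiction. Hence $J(t)\preceq I$, which says that $G(t)\preceq G(s)^{t/s}$.

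Now take an increasing sequence of spaces $E$ whose union is dense in $L^2(f)$. The compressions of $T_t$ and $T_s$ converge strongly. So do their powers, by uniform polynomial approximation on $[0,1]$. Thus $T_t\preceq T_s^{t/s}$.

Finally, (F1) gives

$$\int(1-r^{t/s})\,d\omega\le\langle g,(I-T_t)g\rangle=\mathbb E\operatorname{var}\{g(\xi)\mid\xi+\sqrt tZ\}\le tL^2 .$$

Divide by $t/s$, let $t\to0$ and apply Fatou's lemma to obtain (3). $\square$

**Lemma 2** *Let $x_0,\dots,x_n\in\mathbb R^d$ be arbitrary, and suppose that $\mathbb E\,u(x_i+hZ)^2<\infty$ for each $i$. Let $\mathbf g$ have entries $\mathbb E\,u(x_i+hZ)$. Then*

$$\big|(\mathbf I-\mathbf S)^{B+1}\mathbf g\big|^2\le\frac1{2(B+1)}\sum_{i=0}^n\operatorname{var}u(x_i+hZ).$$

**Proof:** Work in the $L^2$ space with weight $\sum_i\phi_h(y-x_i)$, and let $\mathcal A$ be the contraction $u\mapsto\mathbf g$. Its adjoint sends a vector $a$ to $\sum_ja_jw_j$, so $\mathcal A\mathcal A^*=\mathbf S$. With $R:=\mathcal A^*\mathcal A$,

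$$\big|(\mathbf I-\mathbf S)^{B+1}\mathbf g\big|^2=\langle u,R(I-R)^{2B+2}u\rangle,\qquad\sum_i\operatorname{var}u(x_i+hZ)=\langle u,(I-R)u\rangle .$$

The result follows because $r(1-r)^{2B+1}\le1/(2B+2)$ on $[0,1]$. $\square$

**Proof of Theorem 1:** We may assume $H=\mathbb R^d$. Otherwise replace each $X_i$ by $\Pi_dX_i$ and let $d\to\infty$, using bounded convergence and the continuity of $\mathbf S$ and $m$.

First let $m$ be $L$-Lipschitz. Let $f$ be the density of $\mu$, and write $Q=Q_{h^2}$ and $T=T_{h^2}$. For $u\in L^2(f_{h^2})$, split $m$ as $(m-Q^*u)+Q^*u$. Apply $\|\mathbf I-\mathbf S\|\le1$ to the first part and Lemma 2 to the second. Both bounds are sums of fixed non-negative functions of the $X_i$. Taking expectations and using $\nu\le\kappa\mu$ gives

$$\text{ave-bias}^2\le\kappa\left\{2\|m-Q^*u\|_{L^2(f)}^2+\frac{\|u\|^2_{L^2(f_{h^2})}-\|Q^*u\|_{L^2(f)}^2}{B+1}\right\}.\tag{5}$$

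Put $r_0:=(B+2)^{-1/2}$ and $\psi(r):=r^{-1}1\{r\ge r_0\}$, and choose $u:=Q\psi(T)m$. If $\omega$ is the spectral measure of $m$, the expression in braces in (5) equals

$$2\,\omega([0,r_0))+\frac1{B+1}\int_{[r_0,1]}\frac{1-r}r\,d\omega(r).$$

By (3) and $1-r\le\log(1/r)$, this is at most

$$h^2L^2\left\{\frac4{\log(B+2)}+\frac{\sqrt{B+2}}{B+1}\right\}\le\frac{5h^2L^2}{\log(B+2)}.$$

The last step uses $\log x\le(x-1)/\sqrt x$ for $x\ge1$.

For $m\in\mathcal F_\beta$, put $\delta^2:=h^2/\log(B+2)$ and

$$m_\delta(x):=\inf_y\{m(y)+\delta^{\beta-1}|x-y|\}.$$

Then $m_\delta$ is $\delta^{\beta-1}$-Lipschitz and $0\le m-m_\delta\le\delta^\beta$. The triangle inequality gives $\text{ave-bias}^2\le(1+\sqrt{5\kappa})^2\delta^{2\beta}\le11\kappa\delta^{2\beta}$. $\square$

**Proof of Theorem 2:** Write $\mathbf M=\mathbf M_B$. Then

$$\widehat m_B(X_0;h)-m(X_0)=-\{(\mathbf I-\mathbf S)^{B+1}\mathbf m\}_0-M_{00}\,m(X_0)+\sum_{j\ge1}M_{0j}\varepsilon_j .$$

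By exchangeability, the first term has mean square $\text{ave-bias}^2$. Also $\mathbf M^2\preceq\mathbf M\preceq\mathbf I$ and $\mathbf M\preceq(B+1)\mathbf S$. Hence

$$\operatorname{MISE}(\widehat m_B)\le2\,\text{ave-bias}^2+(2+\sigma^2)\,\mathbb E\min\{1,(B+1)S_{00}\}.$$

It remains to bound the last expectation by $3\kappa e^{-p}+U$. As before, we may assume $H=\mathbb R^d$.

Write $x=(x',x'')$, where $x'=\Pi_kx$. Let $q$ be the density of $\xi'+hZ'$ for $\xi\sim\mu$, and put $\eta:=e^{-p}/(B+1)$. Let $\mathcal G$ be the set of pairs $(x,y)$ such that

$$|x''|^2\le vh^2,\qquad q(y')\ge4^{-k}\eta^2\|q\|_\infty,\qquad\frac{\langle y''-x'',x''\rangle}{h^2}\le\frac v2+\log\frac1\eta .$$

We bound the probability that each condition fails for the pair $(X_0,X_0+hZ)$.

* By (F2), the first fails with probability at most $\kappa e^{-p}$.
* Let $y_0$ be a mode of $q$. Log-concavity gives $\{q(y')q(y_0)\}^{1/2}\le q\{(y'+y_0)/2\}$, so $\int(q\|q\|_\infty)^{1/2}\le2^k$. Markov's inequality for $(\|q\|_\infty/q)^{1/2}$ shows that the second fails with probability at most $\kappa\eta$.
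* Given an $X_0$ satisfying the first condition, $\langle Z'',X_0''\rangle/h$ is centred normal with variance at most $v$. Markov's inequality for its exponential shows that the third fails with conditional probability at most $\eta$.

The normal law maximizes entropy for a given covariance, so $\|q\|_\infty^{-1}\le\prod_{j\le k}\{2\pi e(\lambda_j+h^2)\}^{1/2}$. Since $4\sqrt e<7$, on $\mathcal G$ we have

$$\frac{\phi_h(y-x)}{q(y')\,\phi_h(y'')}\le\frac{(2\pi h^2)^{-k/2}}{q(y')}\cdot\frac{e^v}\eta\le7^ke^v\eta^{-3}\prod_{j\le k}\Big(1+\frac{\lambda_j}{h^2}\Big)^{1/2}=:D .$$

The denominator on the left is a probability density, and $\sum_iw_i=1$. By exchangeability,

$$\mathbb E\big[w_0(X_0+hZ)\,1_{\mathcal G}(X_0,X_0+hZ)\big]=\frac1{n+1}\,\mathbb E\sum_i\int w_i(y)\,\phi_h(y-X_i)\,1_{\mathcal G}(X_i,y)\,dy\le\frac Dn .$$

Bound the minimum by $1$ when the first condition fails, and by $(B+1)S_{00}$ otherwise. This gives

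$$\mathbb E\min\{1,(B+1)S_{00}\}\le\kappa e^{-p}+(B+1)\{(\kappa+1)\eta+D/n\}\le3\kappa e^{-p}+U.\qquad\square$$

**Proof of Theorem 3:** Write $X_i':=\Pi_kX_i$. A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$. By (F3), its $\Pi_k\nu$-probability is at most

$$\kappa\,(C_1r^2/k)^{k/2}(\lambda_1\cdots\lambda_k)^{-1/2},$$

with $C_1\ge1$ absolute. Choose $r^2:=kg_k/(4\kappa^2C_1)$, so that this bound is at most $1/(2n)$. The event

$$\mathcal I:=\{|X_i'-X_0'|>r\text{ for all }i\ge1\}$$

then has probability at least $1/2$. In both parts we bound the risk averaged over a random $m$, drawn independently of the covariates and the errors.

*(a)* Let centres arrive in $\mathbb R^k$ according to a homogeneous Poisson process on $\mathbb R^k\times(0,\infty)$. Assign each point to the earliest centre within distance $r/2$ of it. Almost surely this partitions $\mathbb R^k$ into countably many Borel cells, each of diameter at most $r$. Let $\mathcal C(x')$ be the cell containing $x'$, and put $\delta:=r/(8k)\le1$.

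The earliest centre within distance $r/2+\delta$ of a given $x'$ is uniform in that ball. If it lies within $r/2-\delta$ of $x'$, then $\mathcal C(x')$ contains the whole $\delta$-ball about $x'$. This has probability

$$\Big(\frac{r-2\delta}{r+2\delta}\Big)^k\ge1-\frac{4k\delta}r=\frac12 .$$

Give the cells independent symmetric signs $\zeta_{\mathcal C}$, and define

$$m(x):=\tfrac12\,\zeta_{\mathcal C(x')}\min\{\delta,\operatorname{dist}(x',\mathbb R^k\setminus\mathcal C(x'))\}^\beta .$$

The Hölder condition is clear within a cell. If $x'$ and $y'$ lie in different cells, then $|m(x)|$ and $|m(y)|$ are both at most $|x'-y'|^\beta/2$. So $m\in\mathcal F_\beta$.

With probability at least $1/4$, the event $\mathcal I$ occurs and $\mathcal C(X_0')$ contains the $\delta$-ball about $X_0'$. Condition on the covariates and the partition, and suppose that both events occur. Then $m(X_0)=\pm\delta^\beta/2$, and its sign is independent of the data. Every estimator therefore has average risk at least $\delta^{2\beta}/16$. Since $\delta^2=g_k/(256\kappa^2C_1k)$, this proves (a).

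*(b)* Put $\Omega^2:=32k/r^2\ge1$. Let $\zeta\sim N(0,4r^{-2}I_k)$, so that $P(|\zeta|>\Omega)\le1/8$. Define

$$\Gamma:=1-\sum_iW_i(X_0)\cos\langle\zeta,X_i'-X_0'\rangle\in[0,2].$$

On $\mathcal I$ we have $\mathbb E_\zeta\Gamma\ge1-e^{-2}$. It follows that

$$\mathbb E_\zeta(\Gamma\mid|\zeta|\le\Omega)\ge1-e^{-2}-\tfrac14>\tfrac12 .$$

Draw $\zeta$ conditionally on $|\zeta|\le\Omega$, and draw an independent uniform phase $\varphi$. The function

$$m(x):=\tfrac12\Omega^{-\beta}\cos(\langle\zeta,x'\rangle+\varphi)$$

belongs to $\mathcal F_\beta$. Averaged over $\varphi$, the squared conditional bias at $X_0$ is

$$\frac{\Omega^{-2\beta}}8\Big|1-\sum_jW_j(X_0)\,e^{\mathrm i\langle\zeta,X_j'-X_0'\rangle}\Big|^2\ge\frac{\Omega^{-2\beta}}8\,\Gamma^2 .$$

The average risk is thus at least $\Omega^{-2\beta}/64$. Since $\Omega^{-2}=g_k/(128\kappa^2C_1)$, this proves (b). $\square$

**Proof of Theorem 4:** *(a)* The lower bounds are Theorem 3 with $k=k_n$. For the upper bound, let $K\ge4$ be a constant to be fixed below, and let $h^2\in[K\theta_n,2K\theta_n)$ be a power of two.

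Assume (R), and put

$$k:=\min\{j:\lambda_j\le h^2\},\qquad B:=2^k-1,\qquad p:=\log(ek/\lambda_k).$$

By (1), $K^{k-1}\le n^2$, so $B<2n$. Apply Theorem 2 with $2k$ in place of $k$. Condition (R), together with $\lambda_k\le h^2$ and $\log^2(ek)\le2k$, gives

$$1\le p\le(1+A)k,\qquad v\le C_0(3A+4)k .$$

By (1) again,

$$\prod_{j\le2k}\Big(1+\frac{\lambda_j}{h^2}\Big)^{1/2}\le2^k\prod_{j<k}\Big(\frac{\lambda_j}{K\theta_n}\Big)^{1/2}\le2^kK^{-(k-1)/2}\,n .$$

Thus $U\le\sqrt K\,(C_A/\sqrt K)^k$, where $C_A$ depends only on $A$. Fix $K$ so that $C_A/\sqrt K\le e^{-1-A}$. Then $U\le\sqrt Ke^{-p}$. Since $e^{-p}\le\min(1,h^2/k)\le(h^2/k)^\beta$, Theorem 2 gives

$$\operatorname{MISE}(\widehat m_B)\le C(h^2/k)^\beta .$$

Finally, $k_n\le k+\tau_k/\theta_n\le(1+2AK)k$. Hence $h^2/k\le2K(1+2AK)\,\theta_n/k_n$, as required.

Under (I) we have $\theta_n=n^{-2/d}$ and $k_n=d$. Take $k:=d$, $B:=2^d-1$ and $p:=\log(ed/\theta_n)\le3d$, so that $v=0$. Let $C_*\ge\max(e^8,\sqrt{2K})$. Then $h^2\le1$, $B<n$ and

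$$U\le\big(112\,e^9\sqrt{2/K}\big)^d .$$

For a large absolute $K$ this is at most $e^{-3d}\le e^{-p}\le(\theta_n/d)^\beta$. Theorem 2 again gives the result.

*(b)* Under (R), $\theta_n\ge g_8\ge e^{-8A}n^{-1/4}$. Under (I), necessarily $d\ge8$, so $\theta_n\ge n^{-1/4}$. In both settings $\theta_n\le1$, and the proof of (a) shows that $k_n\le C\log n$. Therefore

$$(\theta_n/k_n)^\beta\ge c\,n^{-1/4}/\log n .\tag{6}$$

The pair chosen in (a) lies on the grid once $n$ exceeds a constant. For smaller $n$ the claim follows from (6), because the risk is at most $4$.

The grid has $N=O(\log^2n)$ elements, and truncation does not increase the risk. The selected fit minimizes, over the truncated fits $g$, the validation average of

$$(g-m)^2(X)-2\varepsilon\,(g-m)(X).$$

Given the training sample, this average has mean $\int(g-m)^2d\nu$ and variance at most $16(1+\sigma^2)/n$. The selected fit therefore has risk at most that of the best grid element plus $8\{N(1+\sigma^2)/n\}^{1/2}$. By (6), the added term is at most $C(\theta_n/k_n)^\beta$. $\square$
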